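# OPTIMAL APPROXIMATION FACTORS FOR MODEL SELECTION IN QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how well one can choose among misspecified quantile regression models when nothing is assumed about the population. The loss is the ordinary squared distance to the true conditional quantile function, integrated over quantile levels. The smallest attainable ratio to the loss of the best candidate is 5 for selection with high probability, 3 for selection in expectation, and 2 for model averaging. We construct criteria that attain these constants and give finite sample bounds for them. No criterion that averages a fixed score, such as the check loss, attains any finite ratio. We also find the three constants for every weighting of the quantile levels, and extend the unweighted result to vector responses.

**Key words:** Quantile regression, model selection, model averaging, misspecification, oracle inequality, Wasserstein distance.

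**JEL Classification Numbers:** C14, C21, C52.

## 1. INTRODUCTION

We study how to choose, among several quantile regression (QR) models, the one closest to the true conditional quantile function. For conditional means the question has a classical answer. Mallows' $C_p$ and its variants select a model whose squared error is asymptotically that of the best candidate (Li (1987)), also under heteroskedasticity (Andrews (1991)).

Takanashi (2018) sought such a criterion for QR without parametric assumptions. That paper takes the errors to be independent of the regressors, and it uses the density-weighted squared error of Angrist et al. (2006). This loss discounts mistakes where the response is most dispersed. The paper associates the ordinary squared error with the minimum distance method of Chamberlain (1994), whose nonparametric first step is unavailable when there are many regressors.

We solve the selection problem for the ordinary squared error, integrated over quantile levels. We assume no independence of errors, no density, no smoothness and no limit on the dimension of the regressors. The ratio one of Li (1987) is then out of reach, but a universal constant is not. The best constants are exactly 5 for selection with high probability, 3 for selection in expectation, and 2 for averaging. In particular, a non-crossing linear QR model can always be fitted with asymptotically at most twice its smallest squared error. New criteria are needed for this, because validation by any fixed score has an unbounded ratio.

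Section 2 describes the problem. Section 3 introduces the criteria, states their optimality and discusses earlier work. Section 4 gives finite sample bounds. Proofs are in the Appendix.

## 2. THE SELECTION PROBLEM, DEFINITIONS AND ASSUMPTIONS

### 2.1. *Basic Framework*

ASSUMPTION 1. *The pairs $(x_i,y_i)$, $i=1,\dots,n$, with $n\ge2$, are independent copies of $(x,y)$. The response $y$ is real, and $x$ takes values in an arbitrary measurable space.*

We write $F(s\mid x)$ for the conditional distribution function and $Q(\tau\mid x)=\inf\{s:F(s\mid x)\ge\tau\}$ for the conditional quantile function.

### 2.2. *The Model Selection Problem*

ASSUMPTION 2. *The candidates $G_1,\dots,G_M$, with $M\ge2$, are given measurable functions $G_h(\tau\mid x)$. They are nondecreasing in $\tau$ and take values in $[0,1]$.*

The interval $[0,1]$ fixes the units of the candidates. The response need not be bounded, and all candidates may be wrong. For a probability vector $\pi$ we put $G_\pi=\sum_h\pi_hG_h$.

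EXAMPLE 3 (Choice of regressors). *On a separate sample, fit a linear QR process for each of $M$ sets of regressors. Rearrange each fit to be monotone, as in Chernozhukov et al. (2010), and truncate it. Our results apply conditionally on that sample.*

### 2.3. *The Loss Function*

Let $\omega$ be a probability density on $(0,1)$, chosen by the researcher, and let $\Omega$ be its distribution function. Put $\|f\|^2=\int_0^1f^2\omega$. For a law $F$ with quantile function $Q_F$, let $\ell(G,F)=\|G-Q_F\|^2$. The loss is

$$L(G)=\mathbb E_x\int_0^1\{G(\tau\mid x)-Q(\tau\mid x)\}^2\,\omega(\tau)\,d\tau,\qquad L^*=\min_hL(G_h).$$

When $\omega=1$, this is the mean squared 2-Wasserstein distance between the fitted and true conditional laws.

### 2.4. *Approximation Factors*

A *rule* maps the sample and the candidates, possibly with randomization, to a function $\hat G$. A *selection rule* returns one of the candidates. An *averaging rule* returns some $G_\pi$, where $\pi$ depends on neither $x$ nor $\tau$.

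DEFINITION 4. *A rule attains the factor $c$ in probability if, for all $M$ and $\epsilon>0$,*
$$\sup P\{L(\hat G)>cL^*+\epsilon\}\to0.$$
*It attains $c$ in mean if, for all $M$,*
$$\limsup_n\ \sup\{\mathbb EL(\hat G)-cL^*\}\le0.$$
*The suprema are over all populations and all lists of $M$ candidates with $L^*<\infty$.*

The optimal factors depend on $\omega$ through its smallest one-sided averages,

$$\omega_+(\tau)=\inf_{\tau<v\le1}\frac{\Omega(v)-\Omega(\tau)}{v-\tau},\qquad \omega_-(\tau)=\inf_{0\le v<\tau}\frac{\Omega(\tau)-\Omega(v)}{\tau-v}.$$

With essential suprema over $\{\omega>0\}$, define

$$K=\operatorname{ess\,sup}\ \max\Big(\frac{\omega}{\omega_+},\frac{\omega}{\omega_-}\Big),\qquad \bar K=\operatorname{ess\,sup}\Big(\frac{\omega}{\omega_+}+\frac{\omega}{\omega_-}\Big).$$

Since $\omega_\pm\le\omega$ almost everywhere, we have $K\ge1$ and $1+K\le\bar K\le2K$. Since $\min(\omega_+,\omega_-)\le1$, we also have $\omega\le K$ almost everywhere. Finiteness of $K$ is the reverse Hölder condition $RH_\infty$ of Cruz-Uribe and Neugebauer (1995).

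## 3. MODEL SELECTION CRITERIA

### 3.1. *The Criteria*

Suppose that $K<\infty$. We describe the rules for responses in $[0,1]$. For a general response, first censor $y$ at $-1$ and $2$. Then map $[-1,2]$ affinely onto $[0,1]$, and apply the same map to the candidates.

Fix $x$ and omit it from the notation. For $s,u\in[0,1]$, put

$$d_s(G,u)=2\int_0^u(G(\tau)-s)_+\,\omega(\tau)\,d\tau+2\int_u^1(s-G(\tau))_+\,\omega(\tau)\,d\tau .$$

The inequality $\tau\le F(s)$ is equivalent to $Q_F(\tau)\le s$. Fubini's theorem therefore gives

$$\ell(G,F)=\int_0^1d_s(G,F(s))\,ds. \tag{3.1}$$

One observation gives unbiased estimates only of affine functions of $F(s)$, so we bound loss differences by such functions. Take positive weights $\pi_h$ summing to one and functions $a_{h,s}(u)$. Let $\lambda(s)$ be the solution of smallest norm of

$$\min_\lambda\ \sum_h\pi_h\max_{0\le u\le1}\{a_{h,s}(u)-\lambda_hu\}\quad\text{subject to}\quad\sum_h\pi_h\lambda_h=0,\quad|\lambda_h|\le16K^2. \tag{3.2}$$

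Let $\mu_h(s)$ be the $h$th maximum at this solution, and define the scores

$$S_h(y)=\int_0^1\{\mu_h(s)+\lambda_h(s)\mathbf 1(y\le s)\}\,ds .$$

We use three choices of the functions $a_{h,s}$.

**(S)** For an ordered pair $(h,j)$, take two equal weights and
$$a_{1,s}=d_s(G_h,\cdot)-(1+\bar K)d_s(G_j,\cdot),\qquad a_{2,s}=-\bar Kd_s(G_h,\cdot).$$
Call the first score $S_{hj}$.

**(R)** Take $a_{h,s}=\sum_k\pi_kd_s(G_k,\cdot)-(1+2K)d_s(G_h,\cdot)$.

**(A)** Take $a_{h,s}=d_s(G_\pi,\cdot)-(1+K)d_s(G_h,\cdot)$.

Put $B=40K^2$, $N=\lceil\log_2n\rceil$ and $\mathcal E=\{2^{-l}/B:1\le l\le N\}$. For $t>0$, put $D=\log(MN)+t$. The *selection criterion* is

$$QC(h)=\max_j\ \max_{\eta\in\mathcal E}\ \frac1{n\eta}\Big[\sum_{i=1}^n\log\{1+\eta S_{hj}(x_i,y_i)\}-D\Big],$$

and $\hat h$ denotes its minimizer.

The other two rules pass through the sample once. At step $i$, set

$$\pi_h^i\ \propto\ \sum_{\eta\in\mathcal E}\eta\prod_{l<i}(1+\eta S_h^l),$$

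and let $S_h^i$ be the score at $(x_i,y_i)$ computed with the weights $\pi^i$. Let $\bar\pi=n^{-1}\sum_i\pi^i$. The *randomized rule* uses (R) and draws one candidate from $\bar\pi$. The *averaging rule* uses (A) and returns $G_{\bar\pi}$. Neither depends on $t$.

### 3.2. *A Substitute for Unbiasedness*

Without smoothness in $x$, the data cannot distinguish a rapidly varying conditional law from its local average. Our first lemma limits the harm this can do.

A *profile* $U$ is a family of $[0,1]$-valued random variables $U_s$, $0\le s\le1$, whose laws depend measurably on $s$. An example is $U_s=F(s)$ for a random law $F$. Extending (3.1), put $\ell(G,U)=\int_0^1\mathbb E\,d_s(G,U_s)\,ds$.

LEMMA 5. *Let $U^1,\dots,U^M$ be profiles such that $\mathbb EU_s^h$ does not depend on $h$. Put $\ell_h=\ell(G_h,U^h)$. Then, for every probability vector $\pi$,*

$$\ell(G_2,U^1)\le(1+\bar K)\ell_1+\bar K\ell_2, \tag{3.3}$$

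$$\sum_{h,k}\pi_h\pi_k\,\ell(G_k,U^h)\le(1+2K)\sum_h\pi_h\ell_h, \tag{3.4}$$

$$\sum_h\pi_h\,\ell(G_\pi,U^h)\le(1+K)\sum_h\pi_h\ell_h. \tag{3.5}$$

Duality turns these inequalities into properties of the scores.

LEMMA 6. *In each of the cases (S), (R) and (A) we have $|S_h|\le B$. Moreover, for every law $F$ on $[0,1]$ and every $y\in[0,1]$,*

$$\mathbb E_FS_h\ge\int_0^1a_{h,s}(F(s))\,ds,\qquad\sum_h\pi_hS_h(y)\le0. \tag{3.6}$$

*In particular,*

$$\ell(G_h,F)-(1+\bar K)\,\ell(G_j,F)\ \le\ \mathbb E_FS_{hj}\ \le\ \bar K\,\ell(G_h,F). \tag{3.7}$$

The bounds (3.7) play the role that unbiasedness plays for $C_p$. Any score bounded by $B$ that satisfies them may be used in $QC$. For $\omega=1$ there is one in closed form.

EXAMPLE 7 (Uniform weight). *Here $\bar K=2$. Let $R$ be the $L^2$ projection of $R_0=(3G_j-G_h)/2$ on the nondecreasing functions, and put $H=(R+G_h)/2$. Since $R$ and $G_h$ are monotone, $H-G_h=\theta(H)$ for some 1-Lipschitz function $\theta$. With $\Theta'=\theta$, take*

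$$S_{hj}(y)=4\Theta(y)-4\int_0^1\Theta(H(\tau))\,d\tau+2\|H-G_h\|^2 .$$

*The bound $|\Theta(Q_F)-\Theta(H)-\theta(H)(Q_F-H)|\le(Q_F-H)^2/2$ gives*

$$\|R-G_h\|^2-2\|Q_F-R\|^2\le\mathbb E_FS_{hj}\le2\|Q_F-G_h\|^2 .$$

*By projection, $\|Q_F-R\|^2\le\|Q_F-R_0\|^2-\|R-R_0\|^2$. Also $\|R-G_h\|^2+2\|R-R_0\|^2\ge\frac23\|R_0-G_h\|^2$. Hence the left side is at least*

$$\tfrac23\|R_0-G_h\|^2-2\|Q_F-R_0\|^2=\ell(G_h,F)-3\ell(G_j,F).$$

### 3.3. *Asymptotic Optimality*

The following is our main result.

THEOREM 8. *Suppose that $K<\infty$.*

*(i) The smallest factor that a selection rule attains in probability is $1+2\bar K$. It is attained by $\hat h$ with $t=\log n$.*

*(ii) The smallest factor that a selection rule attains in mean is $1+2K$. It is attained by the randomized rule.*

*(iii) The smallest factor that any rule attains, in either sense, is $1+K$. It is attained by the averaging rule.*

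*If $K=\infty$, no rule attains a finite factor. All the lower bounds remain valid for populations with conditional densities bounded away from zero and infinity on $[0,1]$. The density bounds may depend on the factor being ruled out, but not on $n$.*

The table gives some examples.

| $\omega(\tau)$ proportional to | Selection, in probability | Selection, in mean | Averaging |
|---|---|---|---|
| $1$ | $5$ | $3$ | $2$ |
| $\tau(1-\tau)$ | $7$ | $5$ | $3$ |
| $\tau^a$, $a\ge0$ | $2a+5$ | $2a+3$ | $a+2$ |
| $\mathbf 1(\alpha<\tau<1-\alpha)$, $0<\alpha<1/2$ | $\infty$ | $\infty$ | $\infty$ |

REMARK 9. *The customary trimming of extreme levels destroys every guarantee, while tapering costs little. No finite factor exists for the squared error at a single level either (see A.3.2). One can still concentrate near a level $\tau_0$: the weight proportional to $e^{-|\tau-\tau_0|/b}$ has $K\le1+1/b$.*

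Averaging also answers the estimation question behind minimum distance fitting. Let $z(x)\in\mathbb R^p$ be given regressors. Let $\mathcal G$ consist of the functions $z(x)'\beta(\tau)$ that satisfy Assumption 2.

COROLLARY 10. *If $K<\infty$, there is an estimator $\hat G\in\mathcal G$ such that, for every population,*

$$\mathbb EL(\hat G)\le(1+K)\inf_{G\in\mathcal G}L(G)+C\Big(\frac{p\log n}{n}\Big)^{1/3},$$

*where $C$ depends only on $K$. If $x$ ranges over $[0,1]$ and $z$ contains a constant, no estimator attains a smaller factor.*

This estimator averages over a large net. We claim neither computational efficiency nor optimality of its remainder.

The constants for $\omega=1$ do not depend on the dimension of the response.

THEOREM 11. *Let $y$ lie in a ball of diameter one in $\mathbb R^d$, and let the candidates be conditional laws on that ball. Put $L(G)=\mathbb E_xW_2^2(G(\cdot\mid x),F(\cdot\mid x))$. The optimal factors in the three senses of Theorem 8 are $5$, $3$ and $2$, the last over all rules. They are attained, in the sense of Theorem 13 below, with remainder $C\sqrt{D/n}$ for an absolute constant $C$.*

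### 3.4. *Remarks on Other Criteria*

The usual criteria give each candidate a score that ignores its competitors. Such a score cannot work here.

PROPOSITION 12. *Let $\sigma(G,y)$ be any real-valued function of a quantile function and a response. Consider the rule that selects the first $h$ minimizing $\sum_i\sigma(G_h(\cdot\mid x_i),y_i)$. For every $\omega$, this rule attains no finite factor in either sense.*

This covers the check loss integrated against any weight. Existing optimality results for QR are stated for the check loss itself or its excess, as in Lu and Su (2015) and Xu et al. (2023). They can be converted into distances by the inequalities of Steinwart and Christmann (2011), but the constants then depend on the conditional laws. Bellemare et al. (2017) show that sample gradients of the Wasserstein loss are biased. Dombry et al. (2023) obtain rates in that loss by local averaging under smoothness in $x$.

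The closest results concern a different problem, the choice among unconditional distributions in total variation. The method of Yatracos (1985) gives the factor 3. Bousquet et al. (2019) prove that 3 is optimal for selection and 2 for unrestricted estimators; see Kale et al. (2026) for recent work. Baraud (2021) builds estimators from pairwise tests for several losses, including the 1-Wasserstein distance. For a bounded scalar response without regressors, our loss can be estimated consistently and the optimal factor is one. The constants in Theorem 8 arise because each conditional law is observed only once.

Several of our tools are borrowed. The minimax form of $QC$ follows Yatracos and Baraud. The product weights come from Cesa-Bianchi et al. (2007) and Koolen and van Erven (2015). Finding loss estimates by optimization follows Lattimore and Szepesvári (2020). The random cells in the lower bounds are the device of Robins and Ritov (1997). The resampling step in the proof of Theorem 11 resembles the factor two of Cover (1968). To our knowledge, Lemma 5, the scores and the optimal factors are new.

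## 4. FINITE SAMPLE BOUNDS

Let $\Lambda\in[1,\infty]$ be such that $\tau\mapsto Q(\tau\mid x)$, censored at $-1$ and $2$, is $\Lambda$-Lipschitz for all $x$. For example, a conditional density of at least $1/\Lambda$ on $[-1,2]$ suffices. The rules do not use $\Lambda$.

THEOREM 13. *Suppose that $K<\infty$. Let $(\hat L,c)$ be*

$$\big(L(G_{\hat h}),\,1+2\bar K\big),\qquad\Big(\sum_h\bar\pi_hL(G_h),\,1+2K\Big)\qquad\text{or}\qquad\big(L(G_{\bar\pi}),\,1+K\big)$$

*in the cases (S), (R) and (A), respectively. With probability at least $1-2e^{-t}$,*

$$\hat L\le cL^*+C\min\Big\{\sqrt{\frac Dn},\ \ \Lambda\sqrt{\frac{L^*D}{n}}+\frac{\Lambda^2D}{n}\Big\}.$$

*Here $C$ depends only on $K$, and the second expression is infinite when $\Lambda=\infty$.*

Thus, for bounded $\Lambda$, we obtain $\hat L/L^*\le c+o_p(1)$ whenever $t\to\infty$ and $nL^*/D\to\infty$. This is a condition of the kind used by Li (1987). Without a bound on $\Lambda$, the square root remainder is unavoidable.

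PROPOSITION 14. *For $2\le M\le2^n$ there are $M$ candidates with the following property. Every rule has $\mathbb EL(\hat G)\ge c_\omega\sqrt{(\log M)/n}$ for some population with $L^*=0$, where $c_\omega>0$ depends only on $\omega$.*

## APPENDIX

## A. PROOFS

Until A.2.4, responses lie in $[0,1]$, so all losses are at most one. The letter $C$ denotes constants depending only on $K$.

### A.1. Proofs of the Lemmas

#### A.1.1. Proof of Lemma 5

*Step 1: a decomposition.* For a profile $U$, put $m(\tau)=\int_0^1P(U_s<\tau)\,ds$. This function is nondecreasing with values in $[0,1]$. By Fubini's theorem, $\ell(G,U)=\int\phi_\tau(G(\tau))\,\omega(\tau)\,d\tau$, where

$$\phi_\tau(g)=\int_0^1\{2(g-s)_+P(U_s\ge\tau)+2(s-g)_+P(U_s<\tau)\}\,ds .$$

We have $\phi_\tau'(g)=2g-2m(\tau)$ on $[0,1]$. Therefore

$$\ell(G,U)=\|G-m\|^2+\ell(m,U). \tag{A.1}$$

*Step 2: a Jensen inequality.* Let $V\in[0,1]$ be random with mean $u$, and let $f\ge0$ be nondecreasing. We claim that

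$$\mathbb E\int_0^Vf\omega\ \ge\ \int_0^uf\omega_+ . \tag{A.2}$$

Writing $f$ as an integral of indicators of its superlevel sets, we may assume $f=\mathbf 1_{(b,1)}$ with $b<u$.

Let $\Phi$ be the greatest convex minorant of $\Omega$ on $[b,1]$. The constant $\Omega(b)$ is a minorant, so $\Phi(b)=\Omega(b)$ and $\Phi$ is nondecreasing.

The right derivative satisfies $\Phi'(r)\ge\omega_+(r)$ for $b<r<1$. Suppose otherwise, and consider the line $v\mapsto\Phi(r)+\omega_+(r)(v-r)$. To the left of $r$ it lies below $\Phi$, by convexity. To the right of $r$ it lies below $\Omega$, by the definition of $\omega_+$. It is thus an affine minorant of $\Omega$ that exceeds $\Phi$ just to the right of $r$, which is impossible.

Jensen's inequality now gives

$$\mathbb E(\Omega(V)-\Omega(b))_+\ge\mathbb E\Phi(\max(V,b))-\Phi(b)\ge\Phi(u)-\Phi(b)\ge\int_b^u\omega_+ .$$

This proves (A.2). By reflection, $\mathbb E\int_V^1f\omega\ge\int_u^1f\omega_-$ for nonincreasing $f\ge0$.

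*Step 3: distance to a common center.* Put $u(s)=\mathbb EU_s$, and let $q(\tau)$ be the Lebesgue measure of $\{s:u(s)<\tau\}$. Define

$$\Psi(f)=\int_0^1\{\omega_+\,(f_+)^2+\omega_-\,(f_-)^2\},$$

where $f_\pm$ are the positive and negative parts of $f$. For nondecreasing $G$ with values in $[0,1]$, Step 2 gives

$$\ell(G,U)\ge\int_0^1\Big[\omega_+(\tau)\int_{u(s)\ge\tau}2(G(\tau)-s)_+\,ds+\omega_-(\tau)\int_{u(s)<\tau}2(s-G(\tau))_+\,ds\Big]d\tau .$$

The first inner integrand is nonincreasing in $s$, and its domain has measure $1-q(\tau)$. That integral is therefore at least the integral over $[q(\tau),1]$, which equals $(G(\tau)-q(\tau))_+^2$. Similarly, the second is at least $(q(\tau)-G(\tau))_+^2$. Hence

$$\Psi(G-q)\le\ell(G,U). \tag{A.3}$$

We also have

$$\|f\|^2\le K\Psi(f),\qquad\|f-g\|^2\le\bar K\{\Psi(f)+\Psi(g)\}. \tag{A.4}$$

The first inequality follows from the definition of $K$. For the second, use the Cauchy–Schwarz inequality where $f$ and $g$ have opposite signs, and $(f-g)^2\le f^2+g^2$ elsewhere.

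*Step 4: conclusion.* The profiles $U^h$ share the same $q$. Let $m_h$ belong to $U^h$ as in Step 1, and put $v_h=\ell(m_h,U^h)$. By (A.1) and (A.3),

$$\ell_h=v_h+\|G_h-m_h\|^2,\qquad\Psi(m_h-q)\le v_h,\qquad\Psi(G_h-q)\le\ell_h .$$

By (A.4),

$$\ell(G_2,U^1)=v_1+\|G_2-m_1\|^2\le v_1+\bar K(v_1+\ell_2),$$

which gives (3.3).

Put $m_\pi=\sum_h\pi_hm_h$. A weighted mean minimizes the weighted sum of squared distances, so

$$\begin{aligned}\sum_h\pi_h\ell(G_\pi,U^h)&=\sum_h\pi_h\{v_h+\|m_h-m_\pi\|^2\}+\|m_\pi-G_\pi\|^2\\&\le\sum_h\pi_h\{v_h+\|m_h-q\|^2+\|m_h-G_h\|^2\}\le\sum_h\pi_h(\ell_h+Kv_h).\end{aligned}$$

This gives (3.5). The left side of (3.4) exceeds that of (3.5) by

$$\sum_k\pi_k\|G_k-G_\pi\|^2\le\sum_k\pi_k\|G_k-q\|^2\le K\sum_k\pi_k\ell_k .$$

This gives (3.4). □

#### A.1.2. Proof of Lemma 6

We have $0\le d_s\le2$, and $d_s(G,\cdot)$ is $2K$-Lipschitz. Thus $|a_{h,s}|\le6K$, and $a_{h,s}$ is $8K^2$-Lipschitz. It follows that $|S_h|\le6K+32K^2\le B$. The functions $a_{h,s}(u)$ are continuous in $(s,u)$ and measurable in $x$. The optimizers used here can therefore be chosen measurably, by the measurable maximum theorem.

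The first part of (3.6) follows from $\mu_h(s)+\lambda_h(s)u\ge a_{h,s}(u)$.

For the second part, fix $s$. Let $\hat a_h$ be the least concave majorant of $a_{h,s}$, which is also $8K^2$-Lipschitz. Let $u^*$ maximize $\sum_h\pi_h\hat a_h$.

There are supergradients $g_h$ of $\hat a_h$ at $u^*$, with $|g_h|\le8K^2$, whose mean $\bar g=\sum_h\pi_hg_h$ satisfies $\bar g\,(u-u^*)\le0$ on $[0,1]$. At an endpoint, take the one-sided derivatives. The vector $\lambda_h=g_h-\bar g$ is feasible in (3.2), and

$$a_{h,s}(u)-\lambda_hu\le\hat a_h(u^*)-\lambda_hu^*\qquad(0\le u\le1).$$

Hence $\sum_h\pi_h\mu_h(s)\le\sum_h\pi_h\hat a_h(u^*)$.

Each $\hat a_h(u^*)$ equals $\mathbb Ea_{h,s}(U_s^h)$ for a variable $U_s^h$ with at most two values and mean $u^*$. Since $\sum_h\pi_h\lambda_h(s)=0$,

$$\sum_h\pi_hS_h(y)=\int_0^1\sum_h\pi_h\mu_h(s)\,ds\le\sum_h\pi_h\int_0^1\mathbb Ea_{h,s}(U_s^h)\,ds .$$

The right side is nonpositive by (3.3), (3.4) or (3.5), according to the case.

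Finally, in case (S) we have $S_1\le-S_2$. Applying the first part of (3.6) to both scores gives (3.7). □

### A.2. Proof of Theorem 13

#### A.2.1. Proof Strategy

Each rule keeps a sum of terms $\log(1+\eta S)$ small. The next lemma shows that this sum would be large if the rule's loss exceeded the claimed bound.

LEMMA 15. *Let $\nu$ be a probability vector, let $H_k$ and $G$ take values in $[0,1]$, and let $0\le\gamma\le1+2K$. Put*

$$a(F)=\sum_k\nu_k\ell(H_k,F)-\gamma\,\ell(G,F),\qquad b(F)=\sum_k\nu_k\ell(H_k,F)+\ell(G,F).$$

*Suppose that $|S|\le B$ and $\mathbb E_{F'}S\ge a(F')$ for all laws $F'$ on $[0,1]$. Then, for $0<\eta\le1/(2B)$,*

$$\mathbb E_F(1+\eta S)^{-1/2}\le1-\eta a(F)/2+C\eta^2V \tag{A.5}$$

*with $V=1$. There is also $c_0\in(0,1/(2B)]$, depending only on $K$, such that (A.5) holds with $V=\Lambda^2b(F)$ whenever $Q_F$ is $\Lambda$-Lipschitz, $\Lambda\ge1$ and $\eta\le c_0/\Lambda^2$.*

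*Proof.* For $|z|\le1/2$ we have $(1+z)^{-1/2}\le1-z/2+z^2$. This gives the first claim.

For the second, let $F'$ have density proportional to $(1+\eta S)^{-1}$ with respect to $F$. Let $\delta$ be the total variation distance between the two laws, and put $z'=\eta\,\mathbb E_{F'}S$. Then $\mathbb E_F(1+\eta S)^{-1}=(1+z')^{-1}$. By Le Cam's inequality,

$$\mathbb E_F(1+\eta S)^{-1/2}=\frac{\int\sqrt{dF\,dF'}}{\sqrt{1+z'}}\le\sqrt{\frac{1-\delta^2}{1+z'}} .$$

The two laws have the same support. Hence $Q_F(\tau-\delta)\le Q_{F'}(\tau)\le Q_F(\tau+\delta)$, where $Q_F$ is extended outside $(0,1)$ by its limits. It follows that $|Q_{F'}-Q_F|\le\Lambda\delta$, and so

$$|a(F')-a(F)|\le C_1\{\Lambda\delta\sqrt{b(F)}+\Lambda^2\delta^2\}.$$

Put $z=\eta a(F)-C_1^2\eta^2\Lambda^2b(F)$. If $c_0$ is small enough, then $z'\ge z-\delta^2/2$ and $|z|\le C\eta\,b(F)\le1/2$. Since $1+z'\ge1/2$,

$$\frac{1+z'}{1-\delta^2}\ge1+z'+\frac{\delta^2}2\ge1+z .$$

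The expectation is thus at most $1-z/2+z^2$. Because $b(F)\le2$ and $\Lambda\ge1$, this proves (A.5). □

Let $h^*$ minimize $L(G_h)$, and fix a nonrandom $\eta\in\mathcal E$. We show that, with probability at least $1-2e^{-t}$,

$$\tilde L\le cL^*+C\eta\,V(\tilde L)+\frac{3D}{n\eta} \tag{A.6}$$

for a quantity $\tilde L\ge\hat L$. Here $V(l)=1$, or, if $\eta\le c_0/\Lambda^2$, we may instead take $V(l)=\Lambda^2(l+L^*)$.

#### A.2.2. Proof of (A.6) in Case (S)

By (3.7), $\mathbb E(1+\eta'S_{h^*j})\le\exp(\eta'\bar KL^*)$ for all $j$ and all $\eta'\in\mathcal E$. Apply Markov's inequality to the product over the sample, and take a union bound over $(j,\eta')$. Except with probability $e^{-t}$,

$$QC(\hat h)\le QC(h^*)\le\bar KL^*.$$

Next apply Lemma 15 to $S_{hh^*}$ and integrate over $x$. By Markov's inequality and a union bound, except with probability $e^{-t}$, every $h$ satisfies

$$\sum_i\log\{1+\eta S_{hh^*}(x_i,y_i)\}\ge n\eta\{L(G_h)-(1+\bar K)L^*\}-Cn\eta^2V(L(G_h))-2D .$$

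Taking $h=\hat h$ gives (A.6) with $\tilde L=L(G_{\hat h})$.

#### A.2.3. Proof of (A.6) in Cases (R) and (A)

Consider $\sum_{h,\eta'}\prod_{l\le i}(1+\eta'S_h^l)$. Its increment at step $i$ is a positive multiple of $\sum_h\pi_h^iS_h^i$, which is nonpositive by (3.6). Its initial value is $MN$. Therefore

$$\sum_i\log(1+\eta S_{h^*}^i)\le\log(MN).$$

Let $L_i=\sum_h\pi_h^iL(G_h)$ in case (R), and $L_i=L(G_{\pi^i})$ in case (A). This quantity depends only on observations before $i$. By Lemmas 6 and 15, the product over $i$ of

$$(1+\eta S_{h^*}^i)^{-1/2}\exp\{\eta(L_i-cL^*)/2-C\eta^2V(L_i)\}$$

is a nonnegative supermartingale starting at one. Its final value is at most $e^t$, except with probability $e^{-t}$.

The two bounds give (A.6) with $\tilde L=n^{-1}\sum_iL_i$. This equals $\hat L$ in case (R). It is at least $\hat L$ in case (A), by convexity.

#### A.2.4. Choice of $\eta$ and Removal of Censoring

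Decrease $c_0$ so that $Cc_0\le1/2$ in (A.6). The second version of (A.6) can then be solved for $\tilde L$, giving

$$\tilde L\le cL^*+C\eta\Lambda^2L^*+CD/(n\eta).$$

For the first remainder in the theorem, put $\eta^*=\min\{1/(2B),\sqrt{D/n}\}$. For the second, put $\eta^*=\min\{c_0/\Lambda^2,\sqrt{D/(n\Lambda^2L^*)}\}$. Use whichever remainder is smaller.

If $\mathcal E$ meets $[\eta^*/2,\eta^*]$, choose $\eta$ there. Otherwise $D/(n\eta^*)\ge1$, and the claim follows from $\hat L\le1$. It is also trivial when $D>n$. This proves the theorem for responses in $[0,1]$.

For a general response, return to the original units. Write $L=L^c+T$, where $L^c$ is the loss for the censored response. Then $T(G)$ is the expectation of the $\omega$-integral of

$$\int_2^{\max(Q,2)}2|s-G|\,ds+\int_{\min(Q,-1)}^{-1}2|s-G|\,ds .$$

For $g,g'\in[0,1]$ and $s\notin(-1,2)$ we have $|s-g|\le2|s-g'|$. Hence

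$$0\le T(G)\le2T(G') \tag{A.7}$$

for all $G$ and $G'$ with values in $[0,1]$. Take $G'$ to be the best candidate for $L$. Since $c\ge2$ and $\min_hL^c(G_h)\le L^*$, the bound for $L^c$ implies the bound for $L$. □

### A.3. Proof of Theorem 8

The upper bounds follow from Theorem 13, by taking $t=\log n$ or by integrating over $t$. It remains to prove the lower bounds, for which we allow $K=\infty$.

#### A.3.1. Indistinguishable Populations

Let $x$ be uniform on $[0,1]$, divided into finitely many regions of equal length. A *scenario* $\Pi$ assigns to each region a finitely supported distribution over laws on $[0,1]$. Its *pooled population* uses the mean of that distribution as the conditional law on the region. Let $L_\Pi(G)$ be the loss averaged over $x$ and over these distributions. We may truncate $\hat G$ to $[0,1]$, since this lowers all the losses considered.

Cut each region into $n^3$ equal cells. Draw the conditional law of each cell independently from the distribution assigned to its region.

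Except with probability at most $1/n$, the $x_i$ fall in distinct cells. Given such $x_i$, the responses are distributed exactly as in the pooled population. Given the sample and the rule's randomization, the laws of the unvisited cells remain independent with their original distributions. Therefore

$$\mathbb E|L(\hat G)-L_\Pi(\hat G)|\le n^{-2}+n^{-3/2},$$

and the same holds for every candidate.

Definition 4 is uniform over populations. A rule that attains $c$ must therefore meet the same requirement with $L_\Pi$ in place of $L$ when its data come from the pooled population. This holds for every scenario with that pooled population.

#### A.3.2. The Three Constructions

Let $\tau$ be a Lebesgue point of $\omega$ with $w=\omega(\tau)>0$. Choose $0\le v_-<\tau<v_+\le1$. Let $w_-$ and $w_+$ be the averages of $\omega$ over $[v_-,\tau]$ and $[\tau,v_+]$. Both are positive.

Fix $\theta\in[0,1]$. Let $\langle a,b\rangle$ be the law with masses $a$, $b-a$ and $1-b$ at $0$, $\theta$ and $1$. We identify laws with their quantile functions. For small $\epsilon>0$, put

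$$G_+=\langle\tau,\tau\rangle,\qquad G_-=\langle\tau+\epsilon,\tau+\epsilon\rangle .$$

Let $\Pi_+$ choose $\langle\tau,v_+\rangle$ with probability $\epsilon/(v_+-\tau)$, and $G_+$ otherwise. Let $\Pi_-$ choose $\langle v_-,\tau+\epsilon\rangle$ with probability $\epsilon/(\tau+\epsilon-v_-)$, and $G_-$ otherwise. Both have mean $\langle\tau,\tau+\epsilon\rangle$. The expected losses, divided by $\epsilon$, have the following limits as $\epsilon\to0$.

| | $G_+$ | $G_-$ |
|---|---|---|
| $\Pi_+$ | $(1-\theta)^2w_+$ | $w+(1-\theta)^2w_+$ |
| $\Pi_-$ | $w+\theta^2w_-$ | $\theta^2w_-$ |

In each argument below, $\epsilon$ is fixed while $n\to\infty$, and is then sent to zero.

*(i)* Use two regions. The candidates are $(G_+,G_-)$ and $(G_-,G_+)$, and the scenarios are $(\Pi_+,\Pi_-)$ and $(\Pi_-,\Pi_+)$. The pooled populations coincide. In one of the scenarios, the rule therefore selects the worse candidate with probability at least $1/2$. With $\theta=w_+/(w_++w_-)$, the ratio of the two losses tends to

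$$1+\frac{2w}{(1-\theta)^2w_++\theta^2w_-}=1+2\Big(\frac w{w_+}+\frac w{w_-}\Big).$$

*(ii)* Take $\theta=0$, so that $\Pi_-$ is concentrated on $G_-$. Use $M$ regions. Candidate $h$ equals $G_+$ on region $h$ and $G_-$ elsewhere. Scenario $h$ uses $\Pi_+$ on region $h$ and $\Pi_-$ elsewhere.

All the pooled populations coincide, and some candidate $h$ is selected with probability at most $1/M$. In scenario $h$, the ratio of any other candidate's loss to that of candidate $h$ tends to $1+2w/w_+$. Hence

$$c\ge1+2(1-1/M)\,w/w_+ .$$

Let $M\to\infty$. Taking $\theta=1$ and exchanging the signs gives the same bound with $w_-$.

*(iii)* Take $\theta=0$, one region, and the candidates $G_+$ and $G_-$. Under $\Pi_-$ the best loss is zero. A finite factor thus forces $\mathbb E_x\|\hat G-G_-\|^2\to0$ in probability in the pooled population. It follows that $L_{\Pi_+}(\hat G)\to L_{\Pi_+}(G_-)$ in probability, and so $c\ge1+w/w_+$. Again $\theta=1$ gives the bound with $w_-$.

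Taking suprema over $v_\pm$ and $\tau$ yields $1+2\bar K$, $1+2K$ and $1+K$.

For the statement about densities, spread each atom of the conditional laws uniformly over a short interval in $[0,1]$. Then mix in a small amount of the uniform law. This operation is linear, so it preserves equality of the pooled populations. By dominated convergence it changes the finitely many losses arbitrarily little. Applying it also to the candidates preserves the zero loss in (iii).

For the loss at a single level $\tau_0$, use the construction in (iii) with $\tau=\tau_0-\epsilon/2$ and $v_+=1$. Under $\Pi_+$, the losses of $G_+$ and $G_-$ are $\epsilon/(1-\tau)$ and $1-\epsilon/(1-\tau)$. Their ratio is unbounded. □

### A.4. Proofs of the Remaining Results

#### A.4.1. Proof of Corollary 10

Let $r\ge2$ be an integer. At each level $l/r$, $0<l<r$, the functions $G(l/r\mid\cdot)$ lie in the unit ball, for the supremum norm, of a space of dimension at most $p$. Partition that ball into at most $(3r)^p$ sets of diameter at most $2/r$.

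Call two members of $\mathcal G$ equivalent if they fall in the same set at every such level. By monotonicity, equivalent members satisfy $\int_0^1|G-G'|\,d\tau\le3/r$ for all $x$. Their censored losses therefore differ by at most $C/r$.

Apply the averaging rule to one representative of each class. There are at most $(3r)^{pr}$ classes, and the output lies in the convex set $\mathcal G$. Theorem 13 for the censored response, together with (A.7), gives the remainder

$$C\big\{r^{-1}+\sqrt{(pr\log(3r)+\log N)/n}\,\big\}.$$

Take $r=\lceil(n/(p\log n))^{1/3}\rceil$. The case $p\log n\ge n$ follows directly from (A.7).

The lower bound follows from A.3.2 (iii), because $G_+$ and $G_-$ do not depend on $x$ and so belong to $\mathcal G$. □

#### A.4.2. Proof of Theorem 11

The lower bounds follow by placing the scalar constructions on a diameter. Projecting an estimate on that diameter cannot increase its loss.

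For the upper bounds, round the response and the candidates to a finite $1/n$-net $Y$. This changes the losses by $O(1/n)$. Fix $x$. Let $\Pi_1,\dots,\Pi_M$ be finitely supported distributions over laws on $Y$, with common mean $P$. Write $\ell(G,\Pi)=\mathbb E_{F\sim\Pi}W_2^2(G,F)$ and $\ell_h=\ell(G_h,\Pi_h)$.

*Step 1: the analogue of Lemma 5.* Draw $F\sim\Pi_h$, and then an optimal coupling $(y',z_h)$ of $F$ and $G_h$. The variable $z_h$ is independent of $F$, and $y'$ has law $P$.

Construct $(y,z_1,\dots,z_M)$ so that each pair $(y,z_h)$ has the law of the corresponding pair $(y',z_h)$. Put $m_h=\mathbb E[y\mid z_h]$ and $v_h=\mathbb E|y-m_h|^2$. Then

$$\ell_h=\mathbb E|y-z_h|^2=v_h+\mathbb E|z_h-m_h|^2 .$$

Now redraw $(F,y')$ from its conditional law given $z_h$, independently of the other variables. Then $F$ is independent of $(y,z_1,\dots,z_M)$. Given $F$, the pair $(y',z_k)$ couples $F$ with $G_k$, and the pair $(y',y)$ couples $F$ with $P$. Hence

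$$\ell(G_k,\Pi_h)\le v_h+\mathbb E|m_h-z_k|^2,\qquad\ell(P,\Pi_h)\le2v_h\le2\ell_h .$$

The algebra in Step 4 of A.1.1 now applies, with $z_h$ in place of $G_h$ and $y$ in place of $q$. It gives (3.3) and (3.4) with $K=1$ and $\bar K=2$.

For (3.5), consider $\sum_h\pi_h\{\ell(G,\Pi_h)-2\ell_h\}$. It is continuous and convex in $G$ on the simplex of laws on $Y$. It is affine in $(\Pi_h)$, which ranges over a convex set, and it is nonpositive at $G=P$. By the minimax theorem (Fan (1953)), a single law $G$ makes it nonpositive for all $(\Pi_h)$ with a common mean. We use this law in place of $G_\pi$.

*Step 2: the scores.* Define $a_h(F)$ as in (S), (R) or (A), with $W_2^2(\cdot,F)$ in place of $d_s$. Then $|a_h|\le3$, and $a_h$ is 4-Lipschitz in total variation.

Its least concave majorant $\hat a_h$ on the simplex has the same Lipschitz constant. Indeed, given a mixture with mean $P$, apply to each component the kernel of a maximal coupling from $P$ to $P'$. The new mixture has mean $P'$, and its components move on average by at most the distance between $P$ and $P'$.

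Extend $\hat a_h$ to $\mathbb R^Y$ by $\zeta\mapsto\max_P\{\hat a_h(P)-2\|\zeta-P\|_1\}$. Let $P^*$ maximize $\sum_h\pi_h\hat a_h$ on the simplex. The maximum is nonpositive by Step 1. There are supergradients $g_h$ at $P^*$ such that $\|g_h\|_\infty\le2$ and $\sum_h\pi_hg_h\cdot(P-P^*)\le0$ on the simplex. The scores

$$S_h(y)=\hat a_h(P^*)+g_h\cdot(\delta_y-P^*)$$

satisfy $|S_h|\le7$, $\mathbb E_FS_h\ge a_h(F)$ and $\sum_h\pi_hS_h\le0$. These requirements are closed conditions on finite-dimensional compact sets, so $G_\pi$ and the scores can be selected measurably.

The proof in A.2 with $V=1$ now applies. In case (A), return the mixture of the $n$ laws $G_{\pi^i}$ and use the convexity of $W_2^2$ under mixtures. □

#### A.4.3. Proof of Proposition 12

Let $b_u$ be the quantile function of the law with mass $u$ at $0$ and $1-u$ at $1$. Let $\Delta(v,u)$ be the expectation of $\sigma(b_v,y)-\sigma(b_u,y)$ under that law. Note that $\|b_v-b_u\|^2=|\Omega(v)-\Omega(u)|$.

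Suppose that a finite factor $c$ is attained. Let $x$ take two values with probabilities $\alpha$ and $1-\alpha$, and let the truth be $(b_u,b_1)$. Between two candidates, the one with strictly smaller expected score is selected with probability tending to one. We make three comparisons.

- With $\alpha=0$, list $(b_u,b_0)$ before the truth. The scores are nonrandom, so $\Delta_0:=\Delta(0,1)>0$.
- Compare $(b_v,b_0)$ with the truth, for $\alpha$ close to one. This gives $\Delta(v,u)\ge0$.
- Compare $(b_v,b_1)$ with $(b_u,b_0)$. Then $\alpha\Delta(v,u)<(1-\alpha)\Delta_0$ implies $\alpha|\Omega(v)-\Omega(u)|\le c(1-\alpha)$.

It follows that $\Delta_0|\Omega(v)-\Omega(u)|\le c\,\Delta(v,u)$ for all $u$ and $v$.

Put $g(u)=\sigma(b_u,0)-\sigma(b_u,1)$. Then

$$\Delta(v,u)+\Delta(u,v)=(u-v)\{g(v)-g(u)\}.$$

Summing over consecutive points of the grid $\{l/r\}$ gives $2\Delta_0\le c\{g(0)-g(1)\}/r$. This fails for large $r$. □

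#### A.4.4. Proof of Proposition 14

Let $x$ be uniform on $k=\lfloor\log_2M\rfloor$ points, and let $\tau$ be as in A.3.2. Take the $2^k$ candidates that equal $b_\tau$ or $b_{\tau+\epsilon}$ at each point, repeating some if necessary. Let the truth be one of them.

If two such populations differ at one point, the Kullback–Leibler divergence between their samples, in one direction, is at most $n\epsilon^2/\{k\tau(1-\tau)\}$. Take $\epsilon=c'\sqrt{k/n}$ with $c'$ small. Under the uniform prior on these populations, every test between the two values at a given point then errs with probability at least $1/4$.

Apply this to the test that chooses the value nearer to $\hat G$. Each error contributes at least

$$\frac{\Omega(\tau+\epsilon)-\Omega(\tau)}{4k}\ge\frac{\omega(\tau)\,\epsilon}{8k}$$

to the loss. Summing over the $k$ points proves the claim. □
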